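# Capacity to Within a Constant and Degrees of Freedom of Oversampled Channels with Non-Degenerate Unitary Wiener Phase Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oversampled Wiener phase noise channel with rectangular pulses is extended to $n$ modes. The phase is replaced by a non-degenerate Brownian motion on a closed connected group of unitary matrices, or by a product of commuting motions of this kind. The capacity is determined to within a constant, uniformly in the power $P\ge1$, the oversampling factor $L$, and bounded linewidths. Non-commutative noise can create phase dimensions that no amount of oversampling recovers: for fixed linewidths and $L=\lfloor P^\alpha\rfloor$, drift over all of $U(n)$ gives the pre-log $\min\{1/2+\alpha,1\}$ for every $n\ge2$. For laser phase noise with isotropic polarization drift at fixed linewidths, the capacity is found up to a vanishing term when $1\ll L\ll\sqrt P$.

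## I. Introduction

In the oversampled Wiener phase noise (OWPN) channel, each symbol is observed $L$ times through a drifting phase and additive white Gaussian noise. Barletta and Rini [1] completed the determination of its generalized degrees of freedom (GDoF). For $L=\lfloor P^\alpha\rfloor$, the amplitude has pre-log $1/2$ and the phase has pre-log $\min\{\alpha/2,1/4\}$.

When the signal has several components, such as the polarizations or modes of a fiber, the drifting phase becomes a drifting unitary matrix. A symbol still has amplitude dimensions, which the drift preserves, and phase dimensions, along which the drift moves it. This paper asks whether, with enough oversampling, every phase dimension is still worth $1/4$.

The answer is negative. While a symbol $x$ is being sent, the samples show only how the channel acts on $x$. Rotations that fix $x$ accumulate unseen for a whole symbol time, however fast the receiver samples, and they then corrupt the next symbol. We call the dimensions lost in this way *blind*. We count them and prove that no input distribution recovers them.

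*State of the Art.* The scalar channel sampled at symbol rate was studied by Lapidoth [2]. Ghozlan and Kramer [3] showed that oversampling attains the pre-log $3/4$, and they list its effect on multi-antenna channels as open. Matching outer bounds appear in [4] and [1]. Linewidths that scale with $P$ are treated in [5].

Multi-antenna channels with diagonal phase noise and one sample per symbol are studied in [6], [7]. Czegledi *et al.* [8] model polarization drift as a random walk of unitary matrices. Achievable rates under polarization drift are obtained in [9] for a block-constant channel, and in [10] through mismatched models. To our knowledge, the pre-log of an oversampled channel with non-commutative Wiener drift has not been determined.

*Contribution.* For rectangular pulses and the non-degenerate drifts defined in Sec. II, we obtain the following.

• **Secs. IV and V – Capacity to within a constant:** Outer and inner bounds meet to within a constant for all $P\ge1$, all $L$ and bounded linewidths. The outer bounds in [1], [4] reveal the past channel state, which here would remove the blind dimensions. We instead quantize the whole input sequence in a moving frame.

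• **Sec. VI – Degrees of freedom:** For fixed linewidths, the GDoF is expressed through two orbit dimensions. Under full mode coupling, only two of the $2n-1$ phase dimensions contribute.

• **Sec. VII – Dual polarization:** For the continuous-time version of the model in [8], with fixed linewidths and $1\ll L\ll\sqrt P$, we also find the constant term.

*Paper Organization.* Sec. II defines the channel and Sec. III collects known results. Secs. IV–VII contain the results above, and Sec. VIII concludes.

## II. System Model

Let $G_1,\dots,G_r$ be closed connected subgroups of $U(n)$. Elements of different $G_i$ commute, but each $G_i$ may be non-commutative. Fix a basis $\{A_{ia}\}_a$ of the Lie algebra $\mathfrak g_i$. The drift is $U=U_1\cdots U_r$, where

$$dU_i(t)=\sigma_i\sum_a A_{ia}U_i(t)\circ dB_{ia}(t),\qquad 0\le\sigma_i\le1. \tag{1}$$

The $B_{ia}$ are standard Brownian motions, $U_i(0)$ is Haar distributed, and all of these are independent. *Non-degenerate* means that the $A_{ia}$ span $\mathfrak g_i$. Any other fixed bound on the $\sigma_i$ is obtained by rescaling the bases.

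As in [1], the pulse is rectangular and the amplitude fading caused by the receive filter is neglected. The output is

$$Y_{m,l}=U(m+l/L)X_m+W_{m,l},\qquad 1\le m\le M,\quad 0\le l<L,$$

with i.i.d. $W_{m,l}\sim\mathcal{CN}(0,2I_n)$ and $M^{-1}\sum_m\mathbb E|X_m|^2\le P/L$, where $P\ge1$. Put $\epsilon=P^{-1/2}$. After scaling,

$$y_{m,l}=U(m+l/L)x_m+\epsilon\sqrt L\,W_{m,l},\qquad \frac1M\sum_m\mathbb E|x_m|^2\le1. \tag{2}$$

The capacity is $\mathcal C=\limsup_M M^{-1}\sup I(x^M;y^M)$, where $y^M$ collects all samples. Our bounds also hold for the lower limit. The GDoF is $D(\alpha)=\lim_{P\to\infty}\mathcal C/\log P$, with $L=\lfloor P^\alpha\rfloor$ and the $\sigma_i$ fixed.

Logarithms are natural and matrix norms are Frobenius norms. We write $\mathsf H$, $\mathsf h$ and $\mathsf D$ for entropy, differential entropy and divergence. Through Sec. V, $c$ denotes constants that depend only on $n$, the groups and their bases.

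Each factor has three scales:

$$\bar\sigma_i=\max\{\sigma_i,\epsilon\},\qquad \tau_i=\max\{1/L,\ \epsilon/\bar\sigma_i\},\qquad s_i=\bar\sigma_i\sqrt{\tau_i}. \tag{3}$$

They play the roles of drift per symbol, tracking time and tracking error. They satisfy $\epsilon\le\tau_i\le1$ and $\epsilon/\sqrt{\tau_i}\le s_i\le\bar\sigma_i$.

For $S\subset\{1,\dots,r\}$, let $G_S=\prod_{i\in S}G_i$, with Lie algebra $\mathfrak g_S$. It is a closed normal subgroup of $G=G_1\cdots G_r$. Put $\mathfrak g_{S,x}=\{\xi\in\mathfrak g_S:\xi x=0\}$. For $F\subset S$, define

$$\kappa(F,S)=\dim_{\mathbb R}\big[(\mathfrak g_F+\mathfrak g_{S,x})x'\big]\quad\text{for generic }x,x'\in\mathbb C^n. \tag{4}$$

To see that this is well defined, consider the compact group

$$\Lambda_{F,S}=\{(g,fg):g\in G_S,\ f\in G_F\}.$$

The dimension in (4) is that of the $\Lambda_{F,S}$-orbit of $(x,x')$ minus that of the $G_S$-orbit of $x$. Both are constant outside a proper algebraic set.

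Finally, for $u\in[\epsilon,1]$, set

$$F(u)=\{i:s_i>u\},\qquad S(u)=\{i:\sigma_i>u\},\qquad \kappa(u)=\kappa(F(u),S(u)),$$

and define

$$\mathcal R=\int_\epsilon^1\big(2n-\kappa(u)\big)\frac{du}{u}. \tag{5}$$

We will prove that $|\mathcal C-\mathcal R|\le c$. Informally, $\kappa(u)$ counts the dimensions of a symbol $x'$ that cannot be resolved to accuracy $u$ when the preceding symbol is $x$.

## III. Known Results

**Theorem 1. GDoF of the OWPN channel [1], [3], [4].** *For $n=1$ and $G=U(1)$ with fixed positive linewidth, $D(\alpha)=1/2+\min\{\alpha/2,1/4\}$.*

We also use standard facts on group actions [11, Ch. 2].

**Lemma 2. Slices.** *Let a compact connected Lie group $\Gamma$ act isometrically on a complete connected Riemannian manifold. Let $z_0$ lie on an orbit of maximal dimension. Let $\mathcal A$ be the normal space to that orbit at $z_0$, and let $K$ be the identity component of the stabilizer of $z_0$.*

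*(a) Every point $z$ equals $\gamma\exp_{z_0}(\nu)$ for some $\gamma\in\Gamma$ and $\nu\in\mathcal A$ with $|\nu|\le\operatorname{dist}(z,z_0)$.*

*(b) The group $K$ fixes every point of $\exp_{z_0}(\mathcal A)$.*

*(c) For a linear action on a Euclidean space, the gradients of the invariant polynomials span the normal space to the orbit at every point of a dense open set.*

Part (a) follows by taking a shortest geodesic from the orbit to $z$. For (b), the slice theorem identifies the stabilizer of $\exp_{z_0}(\nu)$, for small $\nu$, with the subgroup fixing both $z_0$ and $\nu$. By maximality of the orbit dimension, this subgroup contains $K$. For (c), the principal orbits form a dense open set with a smooth quotient, so the claim holds there for smooth invariant functions. One then approximates these in $C^1$ by polynomials and averages over $\Gamma$.

## IV. Outer Bound

**Theorem 3. Capacity outer bound.** *For all $P\ge1$, $L\ge1$ and $\sigma_i\in[0,1]$, the channel (2) satisfies $\mathcal C\le\mathcal R+c$.*

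The quantity (4) concerns generic symbols, whereas an input may concentrate near degenerate ones. The following lemma covers all of them at the generic cost.

**Lemma 4. Covering along a chain of groups.** *Let $\Gamma_1\subset\dots\subset\Gamma_q$ be closed connected subgroups of $U(n)$, and let $K\subset\Gamma_q$ be a closed subgroup. Let $d_k$ be the maximal dimension of a $\Gamma_k$-orbit in $\Gamma_q/K$, with $d_0=0$. Given $u_k\in(0,1]$, put $\mathcal B_k=\{e^\xi:\xi\in\operatorname{Lie}\Gamma_k,\ |\xi|\le u_k\}$. Then there is a set $\mathcal E\subset\Gamma_q$ such that*

$$\Gamma_q=\mathcal B_1\cdots\mathcal B_q\,\mathcal E K,\qquad |\mathcal E|\le c\prod_k u_k^{-(d_k-d_{k-1})},$$

*where $c$ depends only on the groups.*

*Proof.* Give $\Gamma_q/K$ the quotient metric, in which the ball of radius $u_q$ about $z$ is $\mathcal B_qz$. For $q=1$, take a $u_1$-net.

For $q>1$, choose $z_0$ at which the orbits of all the $\Gamma_k$ have maximal dimension. Such points are dense, by analyticity. Apply Lemma 2 to $\Gamma_{q-1}$. Every point is $\gamma z'$, with $\gamma\in\Gamma_{q-1}$ and $z'$ in a fixed Lipschitz image of a ball of dimension $d_q-d_{q-1}$. This image has a $u_q$-net of size $cu_q^{-(d_q-d_{q-1})}$. It is fixed pointwise by $K'$, the identity component of the stabilizer of $z_0$ in $\Gamma_{q-1}$.

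The space $\Gamma_{q-1}/K'$ finitely covers the orbit $\Gamma_{q-1}z_0$, so it has the same numbers $d_1,\dots,d_{q-1}$. By induction, $\gamma\in\mathcal B_1\cdots\mathcal B_{q-1}\hat\gamma K'$, with $\hat\gamma$ in a set of the stated size. If $\hat z$ is the net point nearest to $z'$, then

$$\gamma z'\in\mathcal B_1\cdots\mathcal B_{q-1}\hat\gamma z'\subset\mathcal B_1\cdots\mathcal B_q\hat\gamma\hat z.$$

Take for $\mathcal E$ a set of representatives of the cosets $\hat\gamma\hat z$. ∎

*Proof of Theorem 3.* Reveal to the receiver every $U_i$ with $\sigma_i\le\epsilon$. The receiver can undo these factors, and they do not enter (5). We may therefore assume that all $\sigma_i>\epsilon$. If no factor remains, the Gaussian channel bound suffices.

*Step 1: Amplitudes and phases.* Fix a generic $x_*\in\mathbb C^n$, and let $p$ be the dimension of its $G$-orbit. Let $H_S$ be the identity component of its stabilizer in $G_S$, and write $H$ when $G_S=G$. The real subspace $\mathcal A=(\mathfrak gx_*)^\perp$ contains $x_*$. By Lemma 2,

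$$\mathbb C^n=G\mathcal A,\qquad \dim\mathcal A=2n-p,\qquad h\nu=\nu\quad(h\in H,\ \nu\in\mathcal A). \tag{6}$$

Let $u_1>\dots>u_q$ be the distinct values among the $\sigma_i$ and $s_i$. Put

$$F_k=\{i:s_i\ge u_k\},\qquad S_k=\{i:\sigma_i\ge u_k\},\qquad \Gamma_k=H_{S_k}G_{F_k}.$$

Since $G_{F_k}$ is normal, the $\Gamma_k$ form a chain of compact connected groups, with $\Gamma_q=G$.

The maximal orbit dimension of $\Gamma_k$ in $\mathbb C^n$ is $\kappa(F_k,S_k)$. By (6), $G/H$ covers every generic $G$-orbit finitely and equivariantly. Hence the maximal orbit dimension in $G/H$ is also $d_k=\kappa(F_k,S_k)$. It follows that

$$p-\kappa(u)=\sum_k(d_k-d_{k-1})\mathbf 1\{u\ge u_k\}.$$

Lemma 4, with $K=H$, therefore gives a set $\mathcal E$ with

$$\log|\mathcal E|+(2n-p)\log(1/\epsilon)\le\mathcal R+c. \tag{7}$$

Only finitely many chains can occur, so $c$ is uniform.

Every element of $\mathcal B_1\cdots\mathcal B_q$ can be written as $hf$, where

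$$h=\prod_ke^{\eta_k},\qquad f=\prod_ie^{\phi_i}, \tag{8}$$

with $\eta_k\in\mathfrak g_{S_k,x_*}$, $|\eta_k|\le cu_k$, $\phi_i\in\mathfrak g_i$ and $|\phi_i|\le cs_i$. Indeed, the map $(\eta,(\phi_i)_{i\in F_k})\mapsto e^\eta\prod e^{\phi_i}$ is a submersion at zero and maps a bounded set onto $\Gamma_k$. Each element of $\mathcal B_k$ thus has a preimage of norm at most $cu_k$. Now move the factors $e^{\phi_i}$ to the right and merge those with the same $i$. This preserves the bounds, because conjugation by $G$ is an isometry of each $G_i$.

*Step 2: Quantization in a moving frame.* Let $x^M$ be any input sequence, and put $g_0=I$. Apply (6), Lemma 4 and (8) to $g_{m-1}^{-1}x_m$, with measurable choices. This gives

$$x_m=g_m\nu_m,\qquad g_m=g_{m-1}h_mf_m\hat a_m, \tag{9}$$

where $\nu_m\in\mathcal A$, $\hat a_m\in\mathcal E$, and $h_m,f_m$ are as in (8).

Round $\nu_m$ to a point $\hat\nu_m$ of a cubic lattice of side $\epsilon$ in $\mathcal A$. The label $\Omega=(\hat a_m,\hat\nu_m)_{m\le M}$ determines the sequence

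$$\hat x_m=\hat g_m\hat\nu_m,\qquad \hat g_m=\hat a_1\cdots\hat a_m.$$

Since $|\nu_m|=|x_m|$, the power constraint and (7) give $\mathsf H(\Omega)\le M(\mathcal R+c)$. Let $Q_x$ be the output law for the input $x^M$. Then

$$I(x^M;y^M)\le \mathsf H(\Omega)+I(x^M;y^M\mid\Omega)\le M(\mathcal R+c)+\mathbb E\,\mathsf D(Q_x\|Q_{\hat x}). \tag{10}$$

The sequences $x^M$ and $\hat x^M$ may be far apart. We show that the drift can account for their difference at a bounded cost per symbol.

*Step 3: Change of drift.* Fix $x^M$. Let $\gamma(t)$ be a deterministic, continuous, piecewise smooth path in $G$ with $\gamma(0)=I$. Write $\dot\gamma\gamma^{-1}=\sum_i\zeta_i$ with $\zeta_i\in\mathfrak g_i$.

The process $U\gamma$ solves the equation of $U$ with the additional drift $\sum_iU\zeta_iU^{-1}$. The $i$-th term lies in $\mathfrak g_i$, so it amounts to an adapted shift of the $B_{ia}$ at rate at most $c|\zeta_i|/\sigma_i$. Girsanov's theorem gives, for the laws of the paths,

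$$\mathsf D(U\gamma\,\|\,U)\le c\sum_i\sigma_i^{-2}\int|\zeta_i(t)|^2dt. \tag{11}$$

Compare the joint law of $(U\gamma,y^M)$ under the input $x^M$ with that of $(U,y^M)$ under $\hat x^M$. Data processing and the chain rule give

$$\mathsf D(Q_x\|Q_{\hat x})\le\mathsf D(U\gamma\,\|\,U)+\frac1{2\epsilon^2L}\sum_{m,l}\big|x_m-\gamma(m+l/L)\hat x_m\big|^2. \tag{12}$$

For $h,f$ as in (8) and $0\le t\le1$, define

$$h(t)=\prod_ke^{t\eta_k},\qquad f(t)=\prod_ie^{\rho_i(t)\phi_i},\qquad \rho_i(t)=\frac{(t-1+\tau_i)^+}{\tau_i}.$$

Thus $h$ is spread over a whole symbol, while the $i$-th part of $f$ is confined to its last $\tau_i$ time units. With $\hat g_0=h_{M+1}=f_{M+1}=I$, choose

$$\gamma(m+t)=g_m\,h_{m+1}(t)f_{m+1}(t)\,\hat g_m^{-1},\qquad 0\le m\le M.$$

This path is continuous by (9).

The velocity $\dot\gamma\gamma^{-1}$ is a sum of conjugates of the $\eta_k$ and the $\dot\rho_i\phi_i$. Each conjugate of $\eta_k$ splits into components in $\mathfrak g_i$, $i\in S_k$, of norm at most $cu_k\le c\sigma_i$. Also,

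$$\sigma_i^{-2}\int_0^1\dot\rho_i^2|\phi_i|^2dt\le \frac{cs_i^2}{\sigma_i^2\tau_i}=c.$$

Hence (11) is at most $cM$.

By (6), $h_{m+1}(t)$ fixes $\nu_m$. Therefore

$$|x_m-\gamma(m+t)\hat x_m|=|\nu_m-f_{m+1}(t)\hat\nu_m|\le c\epsilon+c|x_m|\sum_is_i\rho_i(t).$$

If $\tau_i=1/L$, then $\rho_i$ vanishes at every sampling time. Otherwise it is nonzero at fewer than $L\tau_i$ sampling times, and $\tau_is_i^2=\epsilon^2$. The last term of (12) is thus at most $c\sum_m(1+|x_m|^2)$. Substitution in (10) completes the proof. ∎

## V. Inner Bound

**Theorem 5. Capacity to within a constant.** *For all $P\ge1$, $L\ge1$ and $\sigma_i\in[0,1]$, i.i.d. Gaussian inputs give an information rate of at least $\mathcal R-c$. Consequently, $|\mathcal C-\mathcal R|\le c$.*

*Proof.* Let $x_m\sim\mathcal{CN}(0,I/n)$ be independent.

*Step 1: Coarse state information.* Let $\hat U_i(m)$ be the point nearest to $U_i(m)$ in a maximal $\bar\sigma_i$-separated subset of $G_i$. Then

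$$|\hat U_i(m)-U_i(m)|\le\bar\sigma_i,\qquad \mathbb E|\hat U_i(m+1)-\hat U_i(m)|\le c\bar\sigma_i.$$

A ball of radius $k\bar\sigma_i$, $k\ge1$, contains at most $ck^{2n^2}$ points of this subset. Hence $\mathsf H(\hat U_i(m+1)\mid\hat U_i(m))\le c$.

Giving all the $\hat U_i(m)$ to the receiver therefore increases the information rate by at most $c$. We assume from now on that it has them, and write $\hat U(m)=\prod_i\hat U_i(m)$.

*Step 2: Estimation of invariants.* Fix $u\in[\epsilon,1]$, and let $F=F(u)$ and $S=S(u)$. Let $\varphi(x,x')$ be a fixed real polynomial invariant under $\Lambda_{F,S}$. We show that $\varphi(x_{m-1},x_m)$ can be estimated with root-mean-square error at most $c_\varphi u$. In this step, $O(a)$ denotes a random quantity whose $L^k$ norm is at most a constant times $a$, for every fixed $k$.

Put $\tau_*=\min_i\tau_i$ and $\tau=\min_{i\notin F}\tau_i$, with $\tau=1$ if $F$ contains every index. By (3),

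$$\epsilon/\sqrt\tau\le u,\qquad \sigma_i\sqrt\tau\le u\quad(i\notin F). \tag{13}$$

Immediately before and immediately after the symbol boundary at time $m$, take $N$ consecutive blocks of $\ell$ samples, where

$$\ell=\lfloor L\tau_*\rfloor,\qquad N=\lfloor L\tau/\ell\rfloor.$$

Both integers are positive, and $L\tau/2\le N\ell\le L\tau$. Average each block and multiply the result by $\hat U(m)^{-1}$. Pairing the $k$-th blocks of the two sides gives vectors $z_k+\mu W_k\in\mathbb C^{2n}$. Here $z_k$ is the noiseless part, the $W_k\sim\mathcal{CN}(0,2I)$ are independent, and

$$\mu^2=\epsilon^2L/\ell\le2\epsilon,\qquad \mu^2/N\le2u^2. \tag{14}$$

The average of $U$ over a block has the form

$$\prod_iV_i+O(\epsilon),\qquad V_i\in G_i,\qquad V_i=U_i(m)+O(\sigma_i\sqrt\tau). \tag{15}$$

This is immediate if $\ell=1$. If $\ell\ge2$, then $\tau_*=\epsilon/\max_i\bar\sigma_i$, so $\sigma_i^2\tau_*\le\epsilon$ for all $i$. In a block starting at $t_0$, equation (1) gives

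$$U_i(t)=\big(I+\xi_i(t)+O(\epsilon)\big)U_i(t_0),$$

with $\xi_i(t)\in\mathfrak g_i$ and $\xi_i(t)=O(\sigma_i\sqrt{\tau_*})$. Then (15) holds with $V_i=e^{\bar\xi_i}U_i(t_0)$, where $\bar\xi_i$ is the block average of $\xi_i$.

By (13) and (15), the factors $\hat U_i(m)^{-1}V_i$ are of three kinds:

- For $i\in F$, the factor is some element of $G_i$.
- For $i\in S\setminus F$, it is within $O(u)$ of an element of $G_i$ common to all blocks on both sides.
- For $i\notin S$, it is $I+O(u)$.

Thus $z_k$ is within $O(u)$ of the $\Lambda_{F,S}$-orbit of $(x_{m-1},x_m)$. By invariance and (14),

$$\varphi(z_k+\mu W_k)=\varphi(x_{m-1},x_m)+\mu\nabla\varphi(z_k)\cdot W_k+O(u).$$

The middle terms are centered and uncorrelated. Averaging over $k$ and using (14) gives the required estimate.

*Step 3: Change of variables.* The function $\kappa(u)$ is non-increasing and right-continuous, with $\kappa(1)=0$. For $1\le k\le2n$, let

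$$v_k=\min\{u\in[\epsilon,1]:2n-\kappa(u)\ge k\}.$$

Then $\sum_k\log(1/v_k)=\mathcal R$.

Fix a generic pair $(x,x')$ at which Lemma 2(c) holds for all the groups $\Lambda_{F,S}$. The $x'$-gradients of the $\Lambda_{F,S}$-invariant polynomials span the orthogonal complement of $(\mathfrak g_F+\mathfrak g_{S,x})x'$, which has dimension $2n-\kappa(F,S)$. We can therefore choose $\varphi_1,\dots,\varphi_{2n}$ successively, with independent $x'$-gradients and with $\varphi_k$ invariant under $\Lambda_{F(v_k),S(v_k)}$. They can be taken from a finite list that does not depend on $P$, $L$ or the $\sigma_i$.

We conclude with a device used for noncoherent fading in [12]. The Jacobian $\mathcal J=\det(\partial\varphi/\partial x')$ is a nonzero polynomial, so $\log|\mathcal J|$ is integrable under a Gaussian law. By Bézout's theorem, each value of $x'\mapsto\varphi(x,x')$ has at most $\prod_k\deg\varphi_k$ regular preimages. With $\mathcal Z=(x^{m-1},y^M,\hat U)$, the change-of-variables formula and Step 2 give

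$$\mathsf h(x_m\mid\mathcal Z)\le\mathsf h\big(\varphi(x_{m-1},x_m)\mid\mathcal Z\big)-\mathbb E\log|\mathcal J|+c\le\sum_k\log v_k+c.$$

Hence $I(x_m;y^M,\hat U\mid x^{m-1})\ge\mathcal R-c$ for every $m\ge2$. The chain rule completes the proof. ∎

## VI. Degrees of Freedom Analysis

For generic $x,x'$, let $p=\dim\mathfrak gx$ be the number of phase dimensions. Let $b=\dim\mathfrak g_xx'$, where $\mathfrak g_x=\{\xi\in\mathfrak g:\xi x=0\}$, be the number of blind dimensions.

**Theorem 6. GDoF.** *For fixed positive $\sigma_i$ and every $\alpha\ge0$,*

$$D(\alpha)=\frac{2n-p}{2}+(p-b)\min\Big\{\frac\alpha2,\frac14\Big\}. \tag{16}$$

*Proof.* Let $d=\min\{\alpha/2,1/4\}$. Every $s_i$ is of order $P^{-d}$. We have $\kappa(u)=p$ below the smallest $s_i$, and $\kappa(u)=b$ between the largest $s_i$ and the smallest $\sigma_i$. The remaining intervals contribute $O(1)$ to (5). Thus $D(\alpha)=(2n-p)(1/2-d)+(2n-b)d$. ∎

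Note that $b=0$ if and only if $\mathfrak g_x=0$. This always holds for commutative $G$, since a generic $x$ has no zero coordinate in a common eigenbasis. Some values of (16) follow.

| Drift | $p$ | $b$ | $D(\alpha)$ for $\alpha\ge1/2$ |
|---|---|---|---|
| Scalar phase noise | $1$ | $0$ | $3/4$ |
| Common phase noise, $n=2$ | $1$ | $0$ | $7/4$ |
| Polarization drift alone, $SU(2)$ | $3$ | $0$ | $5/4$ |
| $U(n)$ with $n\ge2$, or $SU(n)$ with $n\ge3$ | $2n-1$ | $2n-3$ | $1$ |
| $U(N)$ shared by $T$ carriers, $N\ge2T$ | $2NT-T^2$ | $2NT-3T^2$ | $T^2$ |

In the fourth row, the stabilizer of $x$ moves the component of $x'$ orthogonal to $x$ over a sphere in $\mathbb C^{n-1}$. Hence

$$D(\alpha)=\min\{1/2+\alpha,\,1\},$$

whatever the number of modes.

In the last row, the input is an $N\times T$ matrix, so $n=NT$. One generic symbol has stabilizer $U(N-T)$, and a generic pair has stabilizer $U(N-2T)$. This gives the stated $p$ and $b$. Modes beyond $2T$ add no degrees of freedom, which recalls the saturation in the number of transmit antennas found by Marzetta and Hochwald [13].

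Theorem 5 also applies when the laser and the mode coupling drift at very different rates.

**Corollary 7. Two linewidths.** *Let $n\ge2$, $G_1=\{e^{j\theta}I\}$ and $G_2=SU(n)$. Uniformly in $P\ge1$, $L$ and $\sigma_1,\sigma_2\in[0,1]$,*

$$\mathcal C=\tfrac12\log P-\log s_2-\log\max\{s_1,s_2\}-(2n-3)\log\varsigma+O(1),$$

*where $\varsigma=\max\{s_2,\min(\sigma_1,\sigma_2)\}$ for $n=2$, and $\varsigma=\bar\sigma_2$ for $n\ge3$.*

*Proof.* If $2\in F$, then $\kappa=2n-1$. Otherwise, $\mathfrak g_{S,x}x'$ has dimension $2n-3$ when $n=2$ and $S=\{1,2\}$, or when $n\ge3$ and $2\in S$. It is zero in the remaining cases. Having $1\in F$ adds the independent direction $jx'$. Thus

$$\kappa(u)=\mathbf 1\{u<s_2\}+\mathbf 1\{u<\max(s_1,s_2)\}+(2n-3)\mathbf 1\{u<\varsigma\},$$

and the claim follows from (5). ∎

## VII. The Dual-Polarization Channel

Take $n=2$ in Corollary 7. Use the basis $jI$ for $\mathfrak g_1$, and $j$ times the three Pauli matrices for $\mathfrak g_2$. This is the continuous-time version of the random walk in [8].

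**Theorem 8. High-SNR capacity.** *Fix $\sigma_1,\sigma_2>0$. As $P,L\to\infty$ with $L^2/P\to0$,*

$$\mathcal C=\frac12\log\frac P4+\log\frac{L\arctan(\sigma_1/\sigma_2)}{e\,\sigma_1\sigma_2}+\log2\pi-\mathsf h(\Psi)+o(1), \tag{17}$$

*where $\Psi$ is $\mathcal N(0,\sigma_*^2)$ modulo $2\pi$ and $\sigma_*^2=4\sigma_1^2\sigma_2^2/(\sigma_1^2+\sigma_2^2)$.*

*Proof. Step 1: Coordinates.* Write $x_m=R_m\omega_m$ with $R_m\ge0$ and $|\omega_m|=1$. Let $Z_m$ be the path $z(t)=U(t)\omega_m$ on $[m,m+1-1/L]$. Put

$$z^\perp=(-\bar z_2,\bar z_1),\qquad J(z)=[z\ \ z^\perp],\qquad \Phi(\chi)=\operatorname{diag}(1,e^{j\chi}).$$

We have $\det U(t)=e^{j\chi(t)}$ with $d\chi=2\sigma_1dB_0$, where $B_0$ drives the laser phase.

Conjugating the Pauli noises by $J(z(t))$ gives Brownian motions $\tilde B_1,\tilde B_2,\tilde B_3$, independent of each other and of $B_0$. In Itô form,

$$dz=jz\,d\theta+j\sigma_2z^\perp(d\tilde B_1+j\,d\tilde B_2)-\tfrac12(\sigma_1^2+3\sigma_2^2)z\,dt, \tag{18}$$

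where $d\theta=\sigma_1dB_0+\sigma_2d\tilde B_3=\operatorname{Im}(z^*dz)$. Given $z(m)$, the path $Z_m$ is therefore independent of the input and of the past.

Let $\lambda=2\sigma_1^2/(\sigma_1^2+\sigma_2^2)$. The process $\chi-\lambda\theta$ is a Brownian motion of variance $\sigma_*^2$ per unit time, independent of the three noises in (18). If $\theta_m$ is the increment of $\theta$ along $Z_m$, then

$$\chi(m+1-1/L)=\chi(m)+\lambda\theta_m+\Psi_m. \tag{19}$$

Here $\Psi_m\sim\mathcal N(0,\sigma_*^2(1-1/L))$ is independent of $(x^M,Z^m,\chi(m))$. Angles are henceforth taken modulo $2\pi$.

Define the transmitted and received transitions

$$a_m=J(\omega_{m-1})^*\omega_m,\qquad \tilde a_m=J(z(m-1/L))^*z(m).$$

Since $UJ(\omega)=J(U\omega)\Phi(\chi)$, they are related by

$$\tilde a_m=\Delta_m\,\Phi(\chi(m-1/L))\,a_m. \tag{20}$$

The increment of $U$ over time $1/L$ has a conjugation-invariant law. Hence $\Delta_m$ has that law and is independent of the input and of the past.

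For a unit vector $a=(a_1,a_2)$, (18) shows that $\sqrt L((\Delta a)_1-a_1)$ converges, with all moments, to a centered planar Gaussian. Its covariance $\Sigma(a_1)$ has radial eigenvalue $\sigma_2^2(1-|a_1|^2)$ and tangential eigenvalue $\sigma_2^2+\sigma_1^2|a_1|^2$. In polar coordinates one finds

$$V:=\int_{|w|<1}\frac{d^2w}{\sqrt{\det\Sigma(w)}}=\frac{2\pi\arctan(\sigma_1/\sigma_2)}{\sigma_1\sigma_2}.$$

The second term of (17) is thus $\log(LV/(2\pi e))$. Let $\pi_*(w)=(\det\Sigma(w))^{-1/2}/V$. This is the Jeffreys density, whose role in small-noise capacity is familiar from [14].

*Step 2: Outer bound.* We have $I(x^M;y^M)\le I(x^M;y^M\mid Z^M)+I(x^M;Z^M)$.

Given $Z^M$, the variables $R_m+\epsilon N_m$ are sufficient statistics, where the $N_m$ are independent standard Gaussians. Bound their entropies using the density proportional to $e^{-t^2/2}$ for $t\ge0$ and to $e^{-t^2/(2\epsilon)}$ for $t<0$. The average entropy is at most $\frac12\log(\pi e/2)+o(1)$. So the first term is at most $\frac12\log(P/4)+o(1)$ per symbol.

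The second term equals $\sum_{m\ge2}I(x^M;\tilde a_m\mid Z^{m-1})$. Adjoin $\chi(m-1)$ to $x^M$. By (19) and (20), each summand is at most the capacity of the memoryless channel $a\mapsto\Delta\Phi(\Psi_1)a$. Its output has the same law as $\Phi(\Psi_1)\Delta a$, and is determined by its first coordinate and the angle of its second. Given the first coordinate, the angle carries at most

$$\log2\pi-\mathsf h(\Psi_1)=\log2\pi-\mathsf h(\Psi)+o(1).$$

It remains to bound the capacity of $a\mapsto(\Delta a)_1$, whose law depends only on $a_1$. Fix $\delta>0$, and first restrict the input to $|a_2|\ge\delta$.

Equation (18) is Brownian motion for a Riemannian metric on the three-sphere. By the small-time heat kernel estimates [15, Ch. 5], the density of $\Delta a$ at $z$ is at most $cL^{3/2}e^{-L|z-a|^2/c}$. After magnification by $\sqrt L$ about $a$, it converges locally uniformly to a Gaussian density. The surface measure is $d^2z_1\,d\angle z_2$. Integrating out the angle and using dominated convergence gives, uniformly on this input set,

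$$\mathsf h((\Delta a)_1)=\log(2\pi e/L)+\tfrac12\log\det\Sigma(a_1)+o(1).$$

The function $-\log\pi_*$ is continuous and bounded above on the open disk. The divergence of the output law from $\pi_*$ is therefore at most $\log(LV/(2\pi e))+o(1)$. This bounds the restricted capacity.

For the remaining inputs, we may assume $0\le a_2<\delta$. For large $L$, this surface has an $L^{-1/2}$-net of $c\delta L$ points. By (11), $\mathsf D(\Delta a\|\Delta a')\le cL|a-a'|^2$. These inputs thus have capacity at most $\log(c\delta L)$, with $c$ independent of $\delta$.

A union of input sets with capacities $C_1,C_2$ has capacity at most $\log(e^{C_1}+e^{C_2})$. Letting $L\to\infty$ and then $\delta\to0$ proves the outer bound.

*Step 3: Inner bound.* Encode differentially, as in [16], by $\omega_m=J(\omega_{m-1})a_m$ with $\omega_0$ fixed. Choose the following variables independently, and independently over $m$:

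- $R_m$ is half-Gaussian, conditioned on $[\delta,1/\delta]$ and rescaled to unit power.
- $a_{m,1}$ has density $\pi_*$ conditioned on $|w|\le1-\delta$.
- $\psi_m=\angle a_{m,2}$ is uniform.

Apply the chain rule to the three sequences in this order. Put $\mu=\epsilon\sqrt L$, so that $\mu^2=o(\epsilon)$ and $L\mu^2\to0$.

For the amplitude, $|y_{m,l}|=R_m+\mu\operatorname{Re}(z^*W_{m,l})+O(\mu^2)$. The average over $l$ estimates $R_m$ with mean-square error $(1+o(1))\epsilon^2$. The rate is at least $\mathsf h(R_m)-\frac12\log(2\pi e\epsilon^2)+o(1)$.

Given the amplitudes, the vectors $\hat z_{m,l}=y_{m,l}/R_m$ yield the estimate

$$\check a_m=J(\hat z_{m-1,L-1})^*\hat z_{m,0}=\tilde a_m+O(\mu).$$

Bound $\mathsf h(a_{m,1}\mid\check a_{m,1})$ using the Gaussian density with mean $\check a_{m,1}$ and covariance $\Sigma(w)/L$, where $w$ is the projection of $\check a_{m,1}$ onto $\{|w|\le1-\delta\}$. Since $\mu=o(L^{-1/2})$, the bound is

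$$\log(2\pi e/L)+\tfrac12\mathbb E\log\det\Sigma(a_{m,1})+o(1).$$

The second rate is therefore at least $\log(LV_\delta/(2\pi e))+o(1)$, where $V_\delta$ is the integral defining $V$ restricted to $|w|\le1-\delta$.

Finally, put $\hat\theta_m=\sum_{l=0}^{L-2}\operatorname{Im}(\hat z_{m,l}^*\hat z_{m,l+1})$. Without additive noise, this is an Itô sum for $\theta_m$. The noise changes it by $O(\mu\sqrt L+L\mu^2)$, so $\hat\theta_m-\theta_m\to0$ in probability. By (19) and (20),

$$\angle\check a_{m,2}-\angle\check a_{m-1,2}+\psi_{m-1}-\lambda\hat\theta_{m-1}$$

estimates $\psi_m$ with an error that converges in law to $\Psi$. Entropy on the circle is upper semicontinuous under weak convergence. Hence the third rate is at least $\log2\pi-\mathsf h(\Psi)+o(1)$.

Adding the three rates and letting $\delta\to0$ gives (17). ∎

*Discussion.* In (17), the first term belongs to the norm of the symbol and the second to its inner product with the preceding symbol. The remainder belongs to the blind dimension, which behaves like the phase of a symbol-rate Wiener channel with innovation variance $\sigma_*^2$. Oversampling lowers this variance from $4\sigma_1^2$ through the statistic $\hat\theta_m$, but cannot remove it. The variance vanishes only when one of the two drifts is absent. This explains why laser phase noise lowers the pre-log from $5/4$ to $1$, although the symbol moves over the same sphere in both cases.

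The loss is not caused by neglecting amplitude fading. If the sample average in (12) is replaced by an integral, the proof of Theorem 3 applies to a receiver that observes the whole waveform, with $1/L$ replaced by $0$ in (3). The proof does use that all modes share one rectangular pulse.

## VIII. Conclusion

We have determined, to within a constant, the capacity of oversampled channels with rectangular pulses and non-degenerate unitary Wiener drift of bounded linewidth. At fixed linewidths, the scalar values $1/2$ and $1/4$ extend to all amplitude and phase dimensions exactly when a generic symbol has a finite stabilizer. Otherwise some phase dimensions contribute no pre-log, and under full mode coupling the total never exceeds one. The general gap is not computed explicitly. Other pulse shapes, degenerate drifts, and mutually non-commuting drifts with widely different rates are not covered.
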